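# A Short Proof of the Asymptotic Characterization of Finitely Well-Positioned Sets

Claude

*Autonomous unpublished manuscript*

We give a short proof of a theorem of Marinacci and Montrucchio [7]: in a real normed space that is reflexive or has a separable dual, a set is finitely well-positioned if and only if zero is not one of its normalized weak asymptotic directions. The proof also covers their subsequence criterion for reflexive spaces, and shows that this criterion is sufficient in every real normed space.

*Keywords:* Convex analysis, asymptotic directions, well-positioned sets, Bishop-Phelps cones

*Mathematics Subject Classification:* 46B10, 46N10, 90C48

## 1. Introduction

Existence arguments in noncoercive optimization often divide a divergent sequence by its norm and examine a limit of the resulting unit vectors. In infinite dimensions this limit is usually a weak one, and it may vanish. Finitely well-positioned sets, introduced by Marinacci and Montrucchio in [6] and studied in [7], are sets on which it cannot vanish.

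Their definition builds on the plastering property of Krasnoselskii [5] and on the work of Adly, Ernst and Théra [1], [2]. A continuous linear functional $x^*$ on a normed space $V$ determines the Bishop-Phelps cone $K_{x^*}=\{x\in V:\langle x^*,x\rangle\ge\|x\|\}$. A set is *well-positioned* if it lies in a translate $a+K_{x^*}$ of such a cone.

**Definition 1.1.** A subset of $V$ is *finitely well-positioned* if it can be covered by finitely many well-positioned sets.

The central result of [7], Theorem 3.6 there, concerns spaces that are reflexive or have a separable dual. It says that a set is finitely well-positioned exactly when it contains no sequence with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup0$. For reflexive spaces it gives a third equivalent condition, in terms of rescaled subsequences.

The proof in [7], of which we know no later simplification, studies the sets $S_\rho=\{x/\|x\|:x\in C,\ \|x\|\ge\rho\}$. It first shows that some $S_\rho$ contains no weakly null sequence. This takes a double sequence, a metric for the weak topology of the ball and, in the reflexive case, a reduction to a separable subspace. It then passes from sequential weak closure to weak closure, by Day's Lemma in the reflexive case. Finally, it converts a weak neighborhood of the origin into a finite cover by cones.

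Here we use the covering property directly. If a set is not finitely well-positioned, we can choose points from it one at a time, each outside a ball and finitely many cones. A suitable choice of cones produces the required sequence. No weak closures, metrization or separable reduction are needed, and neither is Day's Lemma or any result of [7]. The main step for reflexive spaces turns out not to use reflexivity at all.

The rule for choosing functionals in that step is adapted from Whitley's proof of the Eberlein-Šmulian Theorem [10], in which each new vector is made small on functionals that norm combinations of its predecessors. Cohen [4] used this device to reach weak closure points of relatively weakly compact sets by sequences; see also Vogt [9]. It is akin to the selection of basic sequences [3, Section 1.5], a topic mentioned in [7, Remark 3.5]. For separable duals we use the usual diagonal choice. Our contribution is to apply these selections to Definition 1.1 itself, and to aim Whitley's at the third condition, so that the reflexive case becomes a single cycle of three implications.

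Section 2 lists the textbook facts that we use. Section 3 states and proves the theorem.

## 2. Notation and Preliminaries

Let $V\neq\{0\}$ be a real normed space, not necessarily complete, with dual $V^*$ and closed unit ball $B_V$. (The theorem is trivial for the zero space.) We write $\rightharpoonup$ for weak convergence. As in [7], the set of *normalized asymptotic directions* of $C\subseteq V$ is

$$B_C=\left\{d\in V:\exists\{x_n\}\subseteq C\text{ with }\|x_n\|\to\infty\text{ and }\frac{x_n}{\|x_n\|}\rightharpoonup d\right\}.$$

We need four standard facts (see, e.g., [8, Chapters 1 and 2]). The first two follow from the Hahn-Banach Theorem and the third from the Banach-Steinhaus Theorem.

(a) For each $y\in V$ there is $j(y)\in V^*$ with $\|j(y)\|\le1$ and $\langle j(y),y\rangle=\|y\|$. We fix one such $j(y)$ for each $y$.

(b) The weak limit of a sequence belongs to the norm closure of its linear span.

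(c) Weakly convergent sequences are bounded.

(d) If $V$ is reflexive, every bounded sequence has a weakly convergent subsequence.

## 3. The Characterization

Apart from its last sentence, the following statement is [7, Theorem 3.6].

**Theorem 3.1.** *For $C\subseteq V$, consider the following properties:*

(*i*) $0\notin B_C$;

(*ii*) *$C$ is finitely well-positioned;*

(*iii*) *every unbounded sequence $\{x_n\}\subseteq C$ has a subsequence $\{x_{n_k}\}$ such that $x_{n_k}/t_k\rightharpoonup d$ for some scalars $t_k\to\infty$ and some $d\ne0$.*

*If $V^*$ is separable, then (i) and (ii) are equivalent. If $V$ is reflexive, then all three are equivalent. The implications $(iii)\Rightarrow(ii)\Rightarrow(i)$ hold in every normed space.*

Points of $C$ will be selected by means of the next lemma. Its proof includes the known fact that balls are well-positioned (cf. [7, Corollary 3.2]).

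**Lemma 3.2.** *Suppose that $C$ is not finitely well-positioned. For every integer $n\ge1$ and every finite set $F\subseteq V^*$, there is $x\in C$ such that*

$$\|x\|>n\qquad\text{and}\qquad\langle x^*,x\rangle<\frac{\|x\|}{n}\quad\text{for all }x^*\in F.\tag{1}$$

**Proof.** Fix a unit vector $e$. If $\|x\|\le n$, then

$$\langle 2j(e),x+3ne\rangle\ge4n\ge\|x+3ne\|,$$

so the ball $nB_V$ is well-positioned. Hence this ball and the cones $K_{nx^*}$, $x^*\in F$, do not cover $C$. Any point of $C$ outside their union satisfies (1). □

**Proof of Theorem 3.1.** *(ii) implies (i).* Let $\{x_n\}\subseteq C$ satisfy $\|x_n\|\to\infty$ and $x_n/\|x_n\|\rightharpoonup d$. Infinitely many $x_n$ lie in a single set $a+K_{x^*}$, and for these

$$\langle x^*,x_n-a\rangle\ge\|x_n\|-\|a\|.$$

Dividing by $\|x_n\|$ and passing to the limit gives $\langle x^*,d\rangle\ge1$. Thus $d\ne0$.

*(i) implies (ii) if $V^*$ is separable.* Suppose that (ii) fails, and let $\{x_k^*\}$ be dense in $V^*$. For each $n$, take $x_n$ from Lemma 3.2 with $F=\{\pm x_1^*,\dots,\pm x_n^*\}$. Then $\|x_n\|\to\infty$, and the unit vectors $u_n=x_n/\|x_n\|$ satisfy $|\langle x_k^*,u_n\rangle|<1/n$ for $n\ge k$. Therefore, for every $x^*\in V^*$,

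$$\limsup_n|\langle x^*,u_n\rangle|\le\inf_k\|x^*-x_k^*\|=0.$$

Hence $0\in B_C$.

*(i) implies (iii) if $V$ is reflexive.* By (d), an unbounded sequence in $C$ has a subsequence with $t_k=\|x_{n_k}\|\to\infty$ and $x_{n_k}/t_k\rightharpoonup d$ for some $d$. Since $d\in B_C$, we have $d\neq0$.

*(iii) implies (ii).* Suppose that (iii) holds and (ii) fails. We choose $x_1,x_2,\ldots\in C$ recursively. Given $x_1,\dots,x_{n-1}$, form the finite set

$$Y_n=\Big\{\sum_{i<n}m_ix_i:\ m_i\in\mathbb Z,\ |m_i|\le n\Big\},\qquad Y_1=\{0\},$$

and take $x_n$ from Lemma 3.2 with $F=\{j(y):y\in Y_n\}$. Since $\|x_n\|>n$, property (iii) gives $x_{n_k}/t_k\rightharpoonup d\ne0$ with $t_k\to\infty$. By (c), there is $M$ such that $\|x_{n_k}/t_k\|\le M$ for all $k$.

Let $w$ be a finite linear combination of the $x_n$ with rational coefficients. Write $w=y/m$, where $m$ is a positive integer and $y$ is a combination with integer coefficients. Then $y\in Y_n$ for all large $n$, so (1) gives $\langle j(y),x_{n_k}/t_k\rangle\le M/n_k$ for all large $k$. Hence $\langle j(y),d\rangle\le0$, and

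$$\|w\|=\langle j(y),w\rangle\le\langle j(y),w-d\rangle\le\|w-d\|.\tag{2}$$

By (b), $d$ is a norm limit of such vectors $w$. Letting $w\to d$ in (2) gives $d=0$, a contradiction.

The first and last steps make no assumption on $V$, so all the assertions follow. □

**Remark 3.3.** The two easy steps, (ii) implies (i) and (i) implies (iii), are essentially those of [7]. The latter is the only place where we use (d), and this use cannot be avoided, because the implication gives back the conclusion of (d).

Indeed, suppose that (i) implies (iii) for all subsets of $V$. Let $\{z_n\}\subseteq B_V$ and $\|e\|=1$. The unbounded sequence $n(z_n+3e)$ lies in the cone $K_{2j(e)}$, which satisfies (ii), hence (i) and (iii). Thus $s_k(z_{n_k}+3e)\rightharpoonup d\ne0$ for some scalars $s_k$. Since $2\le\|z_n+3e\|\le4$, the $s_k$ are bounded by (c), and a subsequence of them converges to some $s\ne0$. Along that subsequence, $z_{n_k}\rightharpoonup d/s-3e$.
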